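\documentclass[onecolumn]{IEEEtran}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\par\noindent\textit{Proof:}}{\hfill$\square$\par}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\LDP}{{\rm LDP}_\epsilon}
\newcommand{\Nref}{N^{\rm ref}_\alpha}

\begin{document}

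\title{Heisenberg-Limited Sample Complexity for Scalar Parameter Estimation Under Quantum Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many entangled sensors are needed to estimate the strength of a Hamiltonian with variance $\alpha$ when every sensor passes through an $\epsilon$-locally differentially private quantum channel. Independent sensors require $\Theta(\alpha^{-1}\epsilon^{-2})$ samples. We show that, for every $\epsilon\leq1$ and every non-trivial Hamiltonian of sufficiently large dimension $d$, the sample complexity with entangled sensors is $\Theta(\alpha^{-1/2}\Delta^{-1})$ for small $\alpha$. Here $\Delta$ is the gap between the averages of the $\Theta(\epsilon^{-2})$ largest and smallest eigenvalues, and the constants are universal. The Heisenberg limit thus survives arbitrarily small privacy budgets, even when no system bypasses the private channels. If the estimator may keep a noiseless reference, the change from $\alpha^{-1}$ to $\alpha^{-1/2}$ occurs at $d=\Theta(\epsilon^{-2})$, and we give tight bounds for every Hamiltonian on both sides. For qubits, we give tight bounds for all privacy budgets.
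\end{abstract}

\section{Introduction}
Differential privacy~\cite{dwork} limits how much the output of an algorithm can depend on its input. In the local model, each sample is randomized before it reaches the estimator. With a small privacy budget $\epsilon$, a sample then keeps only an $\mathcal{O}(\epsilon^2)$ fraction of its Fisher information~\cite{duchi,barnes}.

In quantum local differential privacy, the randomizer is a quantum channel~\cite{hirche,angrisani}. Farokhi~\cite{farokhi} studied the estimation of a scalar parameter, such as an unknown coefficient of a Hamiltonian, through the best private channel. For variance $\alpha$, that work obtained sample complexity $\Theta(\alpha^{-1}\epsilon^{-2})$ for qubits and $\mathcal{O}(d\alpha^{-1}\epsilon^{-2})$ for qudits, and observed that designing the state affects only the constants. Dimension-free bounds have since appeared~\cite{nuradha,senge}. These results concern independent copies of a state. In quantum metrology, however, the probes can be entangled. Without noise this lowers the sample complexity from $\alpha^{-1}$ to the Heisenberg limit $\alpha^{-1/2}$~\cite{glm}. Generic noise, however weak, destroys this gain~\cite{fujiwara,elusive,zhoujiang}, and a private channel with small $\epsilon$ is nearly constant. One would therefore expect local privacy to rule out the Heisenberg limit.

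This paper shows that the answer depends on the dimension. Let $\Delta$ be the gap between the averages of the $\Theta(\epsilon^{-2})$ largest and smallest eigenvalues of the Hamiltonian $H$, and let $H^\circ$ be the traceless part of $H$. For small $\alpha$, we find the following sample complexities, each up to universal constants.
\begin{center}
\begin{tabular}{llll}
Regime & Noiseless reference & Sample complexity & \\ \hline
$\epsilon\leq1$, $d\geq d_0(\epsilon)$ & with or without & $\alpha^{-1/2}\Delta^{-1}$ & Theorem~\ref{thm:main}\\
$\epsilon\leq1$, $d\geq C\epsilon^{-2}$ & with & $\alpha^{-1/2}\Delta^{-1}$ & Theorem~\ref{thm:threshold}\\
$d\leq c\epsilon^{-2}$ & with & $\alpha^{-1}\epsilon^{-2}\|H^\circ\|_2^{-2}$ & Theorem~\ref{thm:threshold}\\
$d=2$, unit gap, any $\epsilon$ & with or without & $\alpha^{-1/2}+\alpha^{-1}\sinh^{-2}(\epsilon/2)$ & Proposition~\ref{prop:qubit}
\end{tabular}
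\end{center}
For the estimator, a large idle register at each sensor makes local privacy almost free. For the data curator, the budget $\epsilon$ alone does not limit the precision available to an adversary who supplies entangled probes.

Several works are closely related. Private channels break entanglement when $\epsilon\leq\log(d/(d-1))$~\cite{bhalerao}; our threshold lies at the larger scale $d^{-1/2}$. A reference system can make the privacy budget infinite~\cite{li}, and entangled inputs can violate classical composition rules~\cite{guan}. Such leakage does not by itself give Heisenberg scaling, which needs an exact error-correction condition~\cite{zhoujiang}. Sensor networks in which the joint output must hide each sensor's own parameter are studied in~\cite{spencer}. That is a different requirement; see Remark~\ref{rem:curator}.

Our upper bound uses randomizing channels~\cite{hlsw}, the quantum one-time pad~\cite{ambainis}, and a pair of nearly constant channels that jointly transmit information. The pair belongs to the line of counterexamples to additivity~\cite{hwmult,hastings}, particularly those based on Haagerup's inequality for products of free groups~\cite{collinsyoun}. Unbounded entropy gaps in finite dimensions are now known~\cite{wang,zhen}. Privacy, however, needs an operator bound on every output, which an entropy bound does not supply. We obtain it by twisting the product of free families. The lower bounds use the channel extension method~\cite{fujiwara,elusive}.

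Section~\ref{sec:prelim} collects definitions and lemmas, Section~\ref{sec:results} proves the sample complexity bounds, and Section~\ref{sec:conc} concludes. The appendix constructs the pair of channels.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}
The letters $c,C$ denote positive universal constants that may change between occurrences. The constants in $\Theta(\cdot)$ in our results are universal. We write $|u|$ for the Euclidean norm, $\|X\|$ for the operator norm, and $\|X\|_2$ for the Hilbert--Schmidt norm. The trace is $\Tr$ and the normalized trace is $\tr$. For Hermitian $X$, $\spr(X)$ is the largest minus the smallest eigenvalue, and $X^\circ=X-\tr(X)I$. For a projection $P$, $P^\perp=I-P$. The maximally entangled state on $\C^n\otimes\C^n$ is $\Phi_n$. For an operator on a bipartite space, let
\[
\|X\|_\vee=\sup\{|\bra{u',v'}X\ket{u,v}|:\ |u|,|v|,|u'|,|v'|\leq1\}.
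\]
By Lemma~\ref{lem:haar} in the appendix, there is a universal $C_1\geq1$ such that a Haar unitary $U$ on $\C^n\otimes\C^n$ satisfies
\begin{align}\label{eq:haar}
\|U\|_\vee\leq C_1/\sqrt n\quad\text{with probability at least }0.99.
\end{align}

\subsection{Quantum Fisher Information}
The quantum Fisher information $\F$ of a family $\rho_\lambda$ is the largest classical Fisher information over all measurements. It does not increase under channels, and $1/\F$ is the least variance of a locally unbiased estimator~\cite{bc}. In particular, if a $\pm1$-valued measurement has mean $f(\lambda)$, then $\F\geq f'(\lambda)^2$.

Let $H$ be a Hamiltonian on $\C^d$ and let $\E$ be a channel from $\C^d$ to any finite-dimensional space. A \emph{probe} is a state $\rho$ on $(\C^d)^{\otimes N}$. The estimator receives
\begin{align}\label{eq:model}
\rho_\lambda=\E^{\otimes N}\big((e^{-i\lambda H})^{\otimes N}\rho\,(e^{i\lambda H})^{\otimes N}\big).
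\end{align}
A probe \emph{with reference} has an additional system that reaches the estimator unchanged. Since the probe can be rotated in advance, we evaluate $\F$ at $\lambda=0$. The next lemma is the channel extension bound of~\cite{fujiwara,elusive}.

\begin{lemma}\label{lem:extension}
Let $V$ be a Stinespring isometry of $\E$ and let $h$ be a Hermitian operator on its environment. Every probe with reference satisfies
\[
\F\leq N^2\spr(V^\dag hV-H)^2+4N\|(I-VV^\dag)hV\|^2.
\]
\end{lemma}
\begin{proof}
Let $\psi$ purify the probe. Then $\Psi_\lambda=(e^{i\lambda h}Ve^{-i\lambda H})^{\otimes N}\psi$ purifies $\rho_\lambda$. Write $hV-VH=VT+Z$, where $T=V^\dag hV-H$ and $Z=(I-VV^\dag)hV$. With $T_n$ denoting $T$ on sensor $n$,
\[
-i\partial_\lambda\Psi_0=V^{\otimes N}\sum_nT_n\psi+\sum_n\big(V^{\otimes(n-1)}\otimes Z\otimes V^{\otimes(N-n)}\big)\psi.
\]
Because $V^\dag Z=0$, the last $N$ vectors are orthogonal to each other and to the range of $V^{\otimes N}$. The Fisher information of $\Psi_\lambda$ is thus at most $4\operatorname{Var}_\psi(\sum_nT_n)+4N\|Z\|^2$.
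\end{proof}

We often use that $\|(I-VV^\dag)hV\|\leq\|hV-VG\|$ for every $G$.

\subsection{Quantum Differential Privacy}
\begin{definition}[\cite{hirche,angrisani}]
A channel $\E$ is $\epsilon$-locally differentially private, written $\E\in\LDP$, if $\E(\rho)\preceq e^\epsilon\E(\rho')$ for all states $\rho,\rho'$.
\end{definition}

The first two lemmas show that the environment of a private channel can read observables of low rank. The underlying principle is the weak decoupling duality of~\cite{hwid}. We need versions with the sharp dependence on $\theta:=e^\epsilon-1$. Note that $\theta\leq2\epsilon$ for $\epsilon\leq1$.

\begin{lemma}\label{lem:env}
Let $V$ be any Stinespring isometry of $\E\in\LDP$.
\begin{itemize}
\item[(a)] For each unit vector $v$, there is a Hermitian $h_v$ on the environment such that
\[
0\preceq V^\dag h_vV-\kb vv\preceq4\theta^2I,\qquad\big\|h_vV-V\kb vv\big\|\leq2\theta e^{\epsilon/2}.
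\]
\item[(b)] For each projection $P$ of rank $s$, there is a linear map $G\mapsto h(G)$ from Hermitian operators $G=PGP$ to Hermitian operators on the environment such that
\[
\|h(G)\|\leq\|G\|,\qquad\|h(G)V-VG\|\leq7\theta\sqrt s\,\|G\|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Regard $V\psi$ as a matrix $V_\psi$, with rows indexed by the output and columns by the environment. Then $\E(\kb\psi\phi)=V_\psi V_\phi^\dag$. We specify an operator on the environment by the matrix with which it multiplies from the right. Restrict the output to the support of $\sigma=\E(I/d)$ and put $K_\psi=\sigma^{-1/2}V_\psi$. Privacy gives $\|\sigma^{-1/2}\E(\rho)\sigma^{-1/2}-I\|\leq\theta$ for all states $\rho$. Splitting $\kb\psi\phi$ into Hermitian and anti-Hermitian parts, we get
\begin{align}\label{eq:D}
K_\psi K_\phi^\dag=\langle\phi|\psi\rangle I+D(\psi,\phi),\qquad\|D(\psi,\phi)\|\leq2\theta|\psi||\phi|,\qquad\Tr\big(\sigma D(\psi,\phi)\big)=0.
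\end{align}

For (a), take $h_v=K_v^\dag K_v$. By~\eqref{eq:D},
\[
\Tr(V_\psi h_vV_\psi^\dag)=|\langle v|\psi\rangle|^2+\|\sigma^{1/2}D(\psi,v)\|_2^2,\qquad V_\psi h_v-\langle v|\psi\rangle V_v=\sigma^{1/2}D(\psi,v)K_v.
\]
Both claims follow, since $\|K_v\|^2\leq e^\epsilon$.

For (b), let $v_1,\dots,v_s$ be an orthonormal basis of the range of $P$. Let $K$ be the block column $(K_{v_i})_i$ and let $z_\psi$ be the block row $(\langle v_i|\psi\rangle\sigma^{1/2})_i$. Put $J=KK^\dag$ and $\kappa=2\theta\sqrt s$. Then $z_\psi K=V_{P\psi}$, and~\eqref{eq:D}, applied to $\psi$ and to $P\psi$, gives
\[
\|V_\psi K^\dag-z_\psi\|_2\leq\kappa|\psi|,\qquad\|z_\psi(J-I)\|_2\leq\kappa|\psi|.
\]
Let $\hat G$ have blocks $\hat G_{ij}=\bra{v_j}G\ket{v_i}I$, so that $z_\psi\hat G=z_{G\psi}$. Let $g=2(I+J)^{-1}$. Then $\|g\|\leq2$, $\|gK\|\leq1$, and $g-I=(I-J)g/2$. The operator $h(G)=K^\dag g\hat GgK$ has norm at most $\|G\|$, and
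\[
V_\psi h(G)-V_{G\psi}=(V_\psi K^\dag-z_\psi)g\hat GgK+z_\psi(g-I)\hat GgK+z_{G\psi}(g-I)K.
\]
The Hilbert--Schmidt norms of the three terms are at most $2$, $1$, and $1/2$ times $\kappa\|G\||\psi|$.
\end{proof}

\begin{lemma}\label{lem:HS}
For $\E\in\LDP$ and Hermitian $G$, there are a Stinespring isometry $V'$ of $\E$ and a Hermitian $h$ on its environment such that $\|hV'-V'G\|\leq C\theta\|G\|_2$.
\end{lemma}
\begin{proof}
Order the eigenvectors of $G$ by decreasing absolute eigenvalue. For $k\geq0$, let $P_k$ project onto those in positions $2^k,\dots,2^{k+1}-1$, and put $G_k=P_kG$. Then $\sum_k2^k\|G_k\|^2\leq2\|G\|_2^2$.

Fix a Stinespring isometry $V$. Apply Lemma~\ref{lem:env}(b) to $P_{\leq k}=P_0+\dots+P_k$, and let $\Pi_k$ be the spectral projection of $h(P_{\leq k})$ for $[1/2,\infty)$. Both $\|\Pi_kVP_{\leq k}^\perp\|$ and $\|\Pi_k^\perp VP_{\leq k}\|$ are at most $2\|h(P_{\leq k})V-VP_{\leq k}\|$. Hence $\|\Pi_kV-VP_{\leq k}\|\leq C\theta2^{k/2}$. Put $L_k=\Pi_k^\perp\cdots\Pi_0^\perp$ and $M_k=\Pi_kL_{k-1}$, with $L_{-1}=I$. Telescoping gives
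\[
\|M_kV-VP_k\|\leq C\theta2^{k/2},\qquad\|L_kV-VP_{\leq k}^\perp\|\leq C\theta2^{k/2}.
\]
The operators $M_k$, together with the last $L_k$, are the Kraus operators of a measurement on the environment. Let $V'$ be $V$ followed by this measurement, with the outcome stored coherently in the environment. Let $A_k$ project onto outcome $k$. Then
\[
\|A_kV'P_k^\perp\|=\|M_kVP_k^\perp\|,\qquad\|A_k^\perp V'P_k\|^2\leq\sum_{i<k}\|M_iVP_k\|^2+\|L_kVP_k\|^2,
\]
so $\|A_kV'-V'P_k\|\leq C\theta2^{k/2}$. Let $h_k=h(G_k)$ be given by Lemma~\ref{lem:env}(b) for $V'$ and $P_k$, and set $h=\sum_kA_kh_kA_k$. Then
\[
hV'-V'G=\sum_kA_k(h_kA_kV'-V'G_k)-\sum_kA_k^\perp V'G_k.
\]
The $k$-th term of each sum has norm at most $C\theta2^{k/2}\|G_k\|$. The terms of the first sum have orthogonal ranges, and those of the second have orthogonal supports. The squared norm of each sum is therefore at most $C\theta^2\sum_k2^k\|G_k\|^2$.
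\end{proof}

We now turn to constructions. Call a channel $\E$ with output dimension $m$ \emph{$\beta$-flat} if $\|m\E(\rho)-I\|\leq\beta$ for all states $\rho$. For $\epsilon\leq1$, an $(\epsilon/3)$-flat channel is in $\LDP$, because $\epsilon/3\leq\tanh(\epsilon/2)$.

\begin{lemma}\label{lem:pad}
\begin{itemize}
\item[(a)] Let $q=2^t$, let $w_1,\dots,w_{q^2}$ be the $t$-qubit Pauli operators, and let $\N_1,\dots,\N_{q^2}$ be $\beta$-flat channels between the same spaces. Then the channel $q^{-2}\sum_u(w_u\cdot w_u^\dag)\otimes\N_u$ is $2q\beta$-flat.
\item[(b)] For every $n$, there are four $(3C_1/\sqrt n)$-flat channels $\N_u$ from $\C^n$ to $\C^{4n}$ such that the states $({\rm id}\otimes\N_u)(\Phi_n)$ have mutually orthogonal supports.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), write $m\N_u(X)=\Tr(X)I+D_u(X)$. The first terms contribute the maximally mixed state. For a pure input with Schmidt coefficients $\sqrt{p_a}$, block $(a,b)$ of its image under ${\rm id}\otimes D_u$ has norm at most $2\beta\sqrt{p_ap_b}$. The image therefore has norm at most $2\beta$. Multiplying the output by its dimension $qm$ gives the claim.

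For (b), use~\eqref{eq:haar} and a union bound to choose unitaries $U_1,\dots,U_4$ on $\C^n\otimes\C^n$ with $\|U_aU_b^\dag\|_\vee\leq C_1/\sqrt n$ for $a\neq b$. The operators
\[
\Pi_u=\frac14\sum_{a,b=1}^4i^{u(a-b)}U_aU_b^\dag\otimes\kb ab,\qquad u=1,\dots,4,
\]
are mutually orthogonal projections. Their partial traces over the last two factors equal $nI$. So $\Pi_u/n^2=({\rm id}\otimes\N_u)(\Phi_n)$ for a channel $\N_u$. The matrix $4n\,\N_u(\kb\psi\psi)=4\bra{\bar\psi}\Pi_u\ket{\bar\psi}$ has identity diagonal blocks, and its other blocks have norm at most $C_1/\sqrt n$.
\end{proof}

In part (b), the index $u$ is invisible in the output but can be read exactly with a reference. The next lemma, proved in the appendix, lets the reference pass through a flat channel too, at the price of a small error.

\begin{lemma}\label{lem:link}
For all $\beta,\delta>0$ and every integer $K$, there are $D$ and $\beta$-flat channels $\N_0,\N_1,\dots,\N_K$ from $\C^D$ to a common output space with the following property. If $u$ is uniform on $\{1,\dots,K\}$, a measurement of $(\N_u\otimes\N_0)(\Phi_D)$ returns $u$ with probability at least $1-\delta$.
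\end{lemma}

\section{Parameter Estimation Sample Complexity}\label{sec:results}

\begin{definition}[Sample Complexity]
Given $H$ and $\epsilon$, let $N_\alpha$ be the least $N$ for which there are a channel $\E\in\LDP$, a probe, and a locally unbiased estimator based on~\eqref{eq:model} with variance at most $\alpha$. Equivalently, $\F\geq1/\alpha$. Let $\Nref\leq N_\alpha$ be the same quantity for probes with reference.
\end{definition}

Let $\mu_1\geq\dots\geq\mu_d$ be the eigenvalues of $H$, and assume $\mu_1>\mu_d$. For $s\leq d/2$, define
\[
\Delta_s=\frac1s\sum_{i=1}^s(\mu_i-\mu_{d+1-i}).
\]
Without privacy, the sample complexity is $\lceil1/(\sqrt\alpha\,\Delta_1)\rceil$~\cite{glm}. For $\epsilon\leq1$, put
\[
r=\lceil\epsilon^{-2}/32\rceil,\qquad\bar r=\lceil(36C_1)^2\epsilon^{-2}\rceil.
\]
Since $\Delta_s$ is non-increasing and $s\Delta_s$ is non-decreasing, $c\Delta_r\leq\Delta_{\bar r}\leq\Delta_r$ whenever $d\geq2\bar r$. The main result follows.

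\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$ and $\gamma\in(0,1)$. There are $d_0$ and $\alpha_0>0$, depending only on $\epsilon$ and $\gamma$, such that every Hamiltonian of dimension $d\geq d_0$ satisfies
\[
\frac1{\sqrt\alpha\,\Delta_r}-6r\;\leq\;\Nref\;\leq\;N_\alpha\;\leq\;\frac{1+\gamma}{\sqrt\alpha\,\Delta_{\bar r}}
\]
for all $\alpha\leq\alpha_0/\Delta_{\bar r}^2$. In particular, $N_\alpha=\Theta(\alpha^{-1/2}\Delta_r^{-1})$ for small $\alpha$.
\end{theorem}

\begin{proof}
\textit{Lower bound.} This part needs only $d\geq2r$. We show that $\F\leq(N+6r)^2\Delta_r^2$. If $r=1$, use Lemma~\ref{lem:extension} with $h=0$. Otherwise $r\leq\epsilon^{-2}/16$, so $4\theta^2\leq1/r$.

Let $H'$ be $H$ with its eigenvalues clipped to $[\mu_{d+1-r},\mu_r]$. Write $H-H'=\sum_i\nu_i\kb{v_i}{v_i}$ in the eigenbasis. Then
\[
\spr(H')+\frac1r\sum_i|\nu_i|=\Delta_r.
\]
Take $h=\sum_i\nu_ih_{v_i}$ from Lemma~\ref{lem:env}(a). We get
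\[
\spr(V^\dag hV-H)\leq\spr(H')+4\theta^2\sum_i|\nu_i|\leq\Delta_r,\qquad\|(I-VV^\dag)hV\|\leq2\theta\sqrt e\sum_i|\nu_i|\leq\sqrt{er}\,\Delta_r.
\]
Lemma~\ref{lem:extension} gives $\F\leq(N^2+4erN)\Delta_r^2\leq(N+6r)^2\Delta_r^2$.

\textit{Upper bound with a reference.} This part needs only $d\geq2\bar r$. Insert the channels of Lemma~\ref{lem:pad}(b), with input dimension $\bar r$, into Lemma~\ref{lem:pad}(a) with $q=2$. The result is an $(\epsilon/3)$-flat channel $\E_{\rm s}$ on $\C^2\otimes\C^{\bar r}$. If the second factor is maximally entangled with a reference, the estimator reads $u$ without error and undoes $w_u$. This recovers the qubit exactly.

Identify $\ket{0,i}$ and $\ket{1,i}$, for $i\leq\bar r$, with the eigenvectors of $H$ for $\mu_i$ and $\mu_{d+1-i}$. Call their span the \emph{signal subspace}. Extend $\E_{\rm s}$ to $\C^d$ by first measuring whether the input lies in this subspace, and returning the maximally mixed state if it does not.

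For $n$ sensors and their references, put $\ket{x_L}=(\ket x\otimes\ket{\Phi_{\bar r}})^{\otimes n}$ and use the probe $(\ket{0_L}+\ket{1_L})/\sqrt2$. Recover the $n$ qubits and measure the Pauli operator $Y\otimes X^{\otimes(n-1)}$. Let $f_0(\lambda)$ be the mean of the outcome. Let $O$ be the corresponding observable on the inputs and references. It is a Hermitian contraction whose compression to ${\rm span}\{\ket{0_L},\ket{1_L}\}$ is the unitary $Y$. Hence this span is invariant under $O$, and $f_0'(0)$ depends only on the compression of the total Hamiltonian to the span. That compression is diagonal with gap $n\Delta_{\bar r}$. Therefore
\begin{align}\label{eq:ref}
|f_0'(0)|=n\Delta_{\bar r},\qquad\F\geq n^2\Delta_{\bar r}^2.
\end{align}

\textit{Upper bound without a reference.} We send the references through additional private sensors. Each reference fits in $b=\lceil\log_2\bar r\rceil$ qubits. Put $t=\lceil8b/\gamma\rceil$ and $q=2^t$. Apply Lemma~\ref{lem:link} with $K=q^2$, $\beta=\epsilon/(6q)$, and $\delta=10^{-3}$. Lemma~\ref{lem:pad}(a) turns $\N_1,\dots,\N_K$ into an $(\epsilon/3)$-flat channel $\E_{\rm c}$ on $\C^q\otimes\C^D$. Suppose two sensors share $\Phi_D$ and apply $\E_{\rm c}$ and $\N_0$. By estimating $u$ and undoing $w_u$, the estimator receives $t$ qubits through a Pauli channel with error probability at most $10^{-3}$.

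Let $d_0=2\bar r+(q+1)D$. Choose subspaces of dimensions $qD$ and $D$, spanned by eigenvectors of $H$ and orthogonal to each other and to the signal subspace. The channel $\E$ measures which of the three subspaces contains its input and applies $\E_{\rm s}$, $\E_{\rm c}$, or $\N_0$ accordingly. It tensors the result with a maximally mixed state to reach a common output dimension. On the rest of $\C^d$, it returns the maximally mixed state. The measurement outcome is discarded. Every output is a mixture of outputs of $(\epsilon/3)$-flat channels, so $\E\in\LDP$.

Use $n$ signal sensors and $n'=\lceil2bn/t\rceil$ pairs of additional sensors. For large $n'$, there is a stabilizer code of length $n'$ and rate at least $1/2$ that corrects all errors of weight at most $n'/100$~\cite{cs}. Encode the $bn$ reference qubits into $t$ blocks of this code, and give one qubit of every block to each pair. The pairs fail independently. By Hoeffding's inequality, more than $n'/100$ of them fail with probability $p\leq e^{-cn'}$. The estimator decodes the references and continues as before.

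It remains to account for the action of $H$ on the additional sensors. Let $f(\lambda,\lambda')$ be the mean of the final outcome when the signal sensors have parameter $\lambda$ and the others have $\lambda'$. At $\lambda'=0$, the references undergo $(1-p)\,{\rm id}+p\,\mathcal G$ for a fixed channel $\mathcal G$. Thus
\[
f(\lambda,0)=(1-p)f_0(\lambda)+pf_1(\lambda),\qquad|f_1'(0)|\leq n\Delta_1\leq n\bar r\Delta_{\bar r}.
\]
Interchanging the top and bottom eigenvectors in the identification of the signal subspace reverses the sign of $f_0'(0)$ and leaves $f(0,\lambda')$ unchanged. Choose the identification for which $f_0'(0)\,\partial_{\lambda'}f(0,0)\geq0$. Then
\[
\sqrt\F\geq|\partial_\lambda f(0,0)+\partial_{\lambda'}f(0,0)|\geq\big(1-(\bar r+1)p\big)n\Delta_{\bar r}.
\]
Take $n=\lceil(1+\gamma/4)/(\sqrt\alpha\,\Delta_{\bar r})\rceil$. If $\alpha\Delta_{\bar r}^2$ is small enough, then $\F\geq1/\alpha$ and
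\[
N=n+2n'\leq(1+\gamma/2)n+2\leq\frac{1+\gamma}{\sqrt\alpha\,\Delta_{\bar r}}.
\]
\end{proof}

The cost of privacy thus depends on the spectrum. For a rank-one projection $H$, we have $\Delta_r=1/r$ and $N_\alpha=\Theta(\alpha^{-1/2}\epsilon^{-2})$. For equally spaced eigenvalues and large $d$, we have $\Delta_{\bar r}\approx\Delta_1$, so privacy costs almost nothing. The same holds for any Hamiltonian after a large idle register is attached, and in that case the guarantee holds for all $\lambda$ at once.

\begin{corollary}
Suppose that $\mu_1$ and $\mu_d$ both have multiplicity at least $d_0$. For large $n$, any non-private experiment on $n$ qubits with Hamiltonian ${\rm diag}(\mu_1,\mu_d)$ can be simulated by at most $(1+\gamma)n$ private sensors without a reference. The error in trace distance is exponentially small in $n$, uniformly in $\lambda$.
\end{corollary}
\begin{proof}
Choose the two additional subspaces inside the top eigenspace. Then $e^{-i\lambda H}$ acts on them as a phase, and on the signal subspace it acts only on the qubit. For any $n$-qubit probe, the decoder above returns the evolved probe with probability at least $1-p$.
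\end{proof}

The corollary carries the performance of biased, Bayesian, and minimax estimators with bounded loss over to the private setting. The dimension $d_0$ given by our construction is very large. With a reference, we can locate the critical dimension up to a constant factor.

\begin{theorem}\label{thm:threshold}
Let $\epsilon\in(0,1]$. For every Hamiltonian and every $\alpha>0$, the following hold.
\begin{itemize}
\item[(a)] If $d\leq\epsilon^{-2}/784$, then $\Nref=\Theta\big(\big\lceil\alpha^{-1}\epsilon^{-2}\|H^\circ\|_2^{-2}\big\rceil\big)$.
\item[(b)] If $d\geq2\bar r$, then $1/(\sqrt\alpha\,\Delta_r)-6r\leq\Nref\leq\lceil1/(\sqrt\alpha\,\Delta_{\bar r})\rceil$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) follows from the lower bound in the proof of Theorem~\ref{thm:main} and from~\eqref{eq:ref}.

\textit{Lower bound in (a).} Lemma~\ref{lem:HS} gives $V$ and $h_0$ with $\|h_0V-VH^\circ\|\leq C\epsilon\|H^\circ\|_2$. The operator $G_1=H^\circ-V^\dag h_0V$ obeys the same norm bound. Apply Lemma~\ref{lem:env}(b) with $P=I$. Since $7\theta\sqrt d\leq1/2$, the linear map $G\mapsto V^\dag h(G)V$ is within $1/2$ of the identity. So there is $G$ with $V^\dag h(G)V=G_1$ and $\|G\|\leq2\|G_1\|$. For $h=h_0+h(G)$, we have $V^\dag hV=H^\circ$ and $\|(I-VV^\dag)hV\|\leq C\epsilon\|H^\circ\|_2$. Lemma~\ref{lem:extension} gives $\F\leq CN\epsilon^2\|H^\circ\|_2^2$.

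\textit{Upper bound in (a).} Take $U$ on $\C^d\otimes\C^d$ satisfying~\eqref{eq:haar}, and put $\tilde H=H^\top\otimes I$. Replacing $U$ by $(W\otimes I)U$, with $W$ unitary, preserves $\|U\|_\vee$. The average of $\tr|[\tilde H,(W\otimes I)U]|^2$ over Haar $W$ is $2\|H^\circ\|_2^2/d$. We may therefore assume that $\tr|[\tilde H,U]|^2\geq2\|H^\circ\|_2^2/d$. Let $p=\epsilon\sqrt d/(3C_1)\leq1$ and
\[
\omega=\frac1{2d^2}\big(I+pU\otimes\kb01+pU^\dag\otimes\kb10\big).
\]
This state has first marginal $I/d$, so $\omega=({\rm id}\otimes\E)(\Phi_d)$ for a channel $\E$. The channel is flat with parameter $pC_1/\sqrt d=\epsilon/3$. With probe $\Phi_d$, the estimator receives $\omega_\lambda=e^{-i\lambda\tilde H}\omega e^{i\lambda\tilde H}$. In an eigenbasis of $\omega$, with eigenvalues $\omega_a$,
\[
\F=\sum_{a,b}\frac{2|(\partial_\lambda\omega_0)_{ab}|^2}{\omega_a+\omega_b}\geq\frac{\|\partial_\lambda\omega_0\|_2^2}{\|\omega\|}\geq\frac{p^2}2\tr|[\tilde H,U]|^2\geq c\epsilon^2\|H^\circ\|_2^2.
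\]
Fisher information adds over $N$ independent sensors.
\end{proof}

For example, let half of the eigenvalues be $1/2$ and half $-1/2$. Below the threshold, $\Nref=\Theta(d^{-1}\alpha^{-1}\epsilon^{-2})$ for $\alpha\leq1$, so a larger dimension \emph{reduces} the sample complexity. Above the threshold, $\Nref=\lceil\alpha^{-1/2}\rceil$, exactly as without privacy. For qubits, the Heisenberg limit is lost as $\alpha\to0$ at every finite budget.

\begin{proposition}\label{prop:qubit}
Let $d=2$ and $\Delta_1=1$. For all $\epsilon>0$ and $\alpha\leq1$, both $N_\alpha$ and $\Nref$ are $\Theta\big(\alpha^{-1/2}+\alpha^{-1}\sinh^{-2}(\epsilon/2)\big)$.
\end{proposition}
\begin{proof}
Put $x=\sinh^2(\epsilon/2)$ and $\eta=\tanh(\epsilon/2)$, so that $\eta^2=x/(1+x)$. It suffices to show that the best Fisher information is $\Theta(\min\{N^2,Nx\})$.

For achievability, form groups of $s=\min\{N,\max\{1,\lfloor x\rfloor\}\}$ sensors in the state $(\ket{0}^{\otimes s}+\ket{1}^{\otimes s}i)/\sqrt2$, written in the eigenbasis of $H$. Each sensor measures $X$ and applies binary randomized response. The product of the $s$ reports has mean $\pm\eta^s\sin(s\lambda)$. Hence $\F\geq\lfloor N/s\rfloor s^2\eta^{2s}\geq c\min\{N^2,Nx\}$.

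For the converse, $\F\leq N^2$ always holds, and the proof of Theorem~\ref{thm:threshold}(a) covers $\epsilon\leq1/40$. It remains to prove $\F\leq(e^\epsilon+1)N$. Use the notation $V_\psi$ and $\sigma$ from Lemma~\ref{lem:env}. Take any orthonormal basis $\ket0,\ket1$. The two environment states have root fidelity $f=\Tr(UV_1V_0^\dag)$ for some unitary $U=\sum_au_a\kb aa$ on the output. For the inputs $(\ket0\pm u_a\ket1)/\sqrt2$, outcome $a$ has probability $\bra a\sigma\ket a\pm{\rm Re}\big(u_a\bra aV_1V_0^\dag\ket a\big)$. Privacy bounds the real part by $\eta\bra a\sigma\ket a$. Summing over $a$ gives $f\leq\eta$.

Some measurement $(M_y)$ on the environment has outcome laws $p,q$ under these two states with $\sum_y\sqrt{p_yq_y}=f$~\cite{fc}. Let $\tau$ be the environment state for input $I/2$, and restrict the environment to its support. Put
\[
g=\sum_y\frac{p_y-q_y}{p_y+q_y}M_y,\qquad T=\sum_y\frac{(p_y-q_y)^2}{p_y+q_y}\geq2(1-\eta).
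\]
Then $\Tr(\tau g)=0$, $\Tr(\tau g^2)\leq T/2$, and $\Tr\big((\kb00-\kb11)V^\dag gV\big)=T$. The basis was arbitrary, and $|\Tr((\kb00-\kb11)H^\circ)|\leq1$. So every Hermitian $Z$ satisfies
\[
2\sqrt{1-\eta}\,|\Tr(ZH^\circ)|\leq\sup\{\Tr(ZV^\dag gV):\ g=g^\dag,\ \Tr(\tau g^2)\leq1\}.
\]
By convex duality, $H^\circ=V^\dag hV$ for some Hermitian $h$ with $\Tr(\tau h^2)\leq1/(4(1-\eta))$. Then $\|hV\|^2\leq2\Tr(\tau h^2)\leq(e^\epsilon+1)/4$, and Lemma~\ref{lem:extension} completes the proof.
\end{proof}

\begin{remark}\label{rem:curator}
In Theorem~\ref{thm:main}, each channel is private on all inputs, but the joint output on entangled probes is not private. A curator can exclude Heisenberg scaling by keeping $d\leq\epsilon^{-2}/784$. The curator can also require the entanglement-assisted privacy of~\cite{li}, which implies $({\rm id}\otimes\E)(\Phi_d)\succeq e^{-\epsilon}(I/d)\otimes\E(I/d)$. Such a channel is a post-processing of an erasure channel with erasure probability $e^{-\epsilon}$. Lemma~\ref{lem:extension}, with $h=e^\epsilon(H-(\mu_1+\mu_d)I/2)$ on the erased system, then gives $\F\leq e^\epsilon N\Delta_1^2$. The same argument applies to any fixed positive erasure probability. This is why the signal qubits in Theorem~\ref{thm:main} use the exact Lemma~\ref{lem:pad}(b), while only the references use the approximate Lemma~\ref{lem:link}.
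\end{remark}

\section{Conclusions}\label{sec:conc}
With entangled probes, quantum local differential privacy permits Heisenberg scaling in high dimension and forbids it in low dimension. In the first case, its only effect, up to constants, is to replace the spectral gap $\mu_1-\mu_d$ by an average over $\Theta(\epsilon^{-2})$ extreme eigenvalues. With a reference, the critical dimension is $\Theta(\epsilon^{-2})$. Without one, we have shown that it is finite and at least of order $\epsilon^{-2}$, and its growth rate remains open. Our channels are obtained by probabilistic arguments, so efficient constructions are another direction for future work.

\appendices
\section{Useful Lemmas and Proof of Lemma~\ref{lem:link}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{lemma}}

We construct spaces of matrices that commute as spaces, although their individual elements behave as if they were free. Freeness keeps every single output close to maximally mixed. Commutation confines the joint output of two channels to a small subspace.

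\begin{lemma}\label{lem:haar}
Let $\mathbf U$ be a tuple of independent Haar unitaries on $\C^M$. Let $f(\mathbf U;z_1,\dots,z_p)$, with $p\leq4$, be real-multilinear in the $z_i$, which range over symmetric convex bodies of total real dimension $\nu$. Suppose that, for each $z$, $f$ has mean zero and is $L$-Lipschitz in $\mathbf U$ for the Euclidean norm on matrix entries. Then, for $t\geq0$, $\sup_z|f|\leq CL\sqrt{(\nu+t)/M}$ with probability at least $1-e^{-t}$.
\end{lemma}
\begin{proof}
For fixed $z$, $\Pr(|f|>y)\leq Ce^{-cMy^2/L^2}$~\cite{meckes}. Take a $(1/8)$-net of each body in its own norm. The product of the nets has at most $17^\nu$ points. By multilinearity, the supremum is at most twice the maximum over this product. Apply a union bound.
\end{proof}

Taking $M=n^2$, $\nu=8n$, and $L=1$ gives~\eqref{eq:haar}.

A unitary $W=\sum_{a,b}\kb ab\otimes W_{ab}$ is \emph{biunitary} if $\overline W=\sum_{a,b}\kb ab\otimes W_{ab}^\dag$ is also unitary. The relation in the next lemma is modeled on the Heisenberg pairs of~\cite{mrw}, and its proof uses a cocycle twist in the spirit of~\cite{rieffel}.

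\begin{lemma}\label{lem:twist}
For every $\zeta>0$, there are $k$ and a unitary $R$ on $\H_1\otimes\H_2=\C^k\otimes\C^k$ with $\|R\|_\vee\leq\zeta$ and the following property. For every $\eta>0$, there are a finite-dimensional space $\K$ and biunitaries $W$ on $\H_1\otimes\K$ and $W'$ on $\H_2\otimes\K$ with $\|WW'-W'WR\|\leq\eta$.
\end{lemma}
\begin{proof}
Let $k=n^2$ and index the basis of $\C^k$ by $\mathbb Z_n^2$. The Weyl operators $w_a$ on $\C^n$ are orthonormal for $\tr$ and satisfy $w_aw_b=\varphi(a,b)w_{a+b}$ with $|\varphi(a,b)|=1$. Let $J$ and $J'$ multiply $\ket{a,b}$ by $\varphi(a,b)$ and $\varphi(b,a)$, respectively. For $g\in U(k)$, define
\[
R_0\ket{a,b}=\sum_{a'}g_{a'a}\ket{a',a+b-a'},\qquad R=J'^\dag R_0J.
\]
For a character $\chi$ of $\mathbb Z_n^2$, put $\ket\chi=k^{-1/2}\sum_b\chi(b)\ket b$ and $g_\chi={\rm diag}(\chi)\,g\,{\rm diag}(\chi)^\dag$. Then $R_0=\sum_\chi g_\chi\otimes\kb\chi\chi$, so $R$ is unitary.

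\textit{Choice of $g$.} Let $g$ be Haar distributed. With $Y=\sum_bv_bw_b$ and $Y'=\sum_bv'_bw_b$,
\[
\bra{u',v'}R\ket{u,v}=\sum_{a,a'}g_{a'a}\,\overline{u'_{a'}}\,u_a\,m_{a'a},\qquad m_{a'a}=\tr\big((Y'w_{a'})^\dag w_aY\big).
\]
For $|v|,|v'|\leq1$, we have $\|Y\|^2\leq n$ and $\tr|Y'|^2\leq1$. By Parseval's identity, every row and column of $m$ has squared norm at most $n$.

Let $s=\lceil k^{3/4}\rceil$. Split $u=u^\sharp+u^\flat$, where $u^\sharp$ holds the $s$ largest entries, and split $u'$ likewise. The entries of $u^\flat$ and $u'^\flat$ have modulus at most $s^{-1/2}$. If either $u$ or $u'$ is restricted to the part of the unit ball with entries this small, the form is Lipschitz in $g$ with constant $\sqrt{n/s}\leq k^{-1/8}$. By Lemma~\ref{lem:haar}, the contributions of $(u^\flat,u')$ and $(u^\sharp,u'^\flat)$ are at most $Ck^{-1/8}$, uniformly, with probability at least $0.9$.

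Since $J$ and $J'$ are diagonal, the contribution of $(u^\sharp,u'^\sharp)$ is at most the largest norm of an $s\times s$ submatrix of $g$. By Lemma~\ref{lem:haar} and a union bound over at most $k^{2s}$ submatrices, this is at most $C\sqrt{s\log(k)/k}$ with probability at least $0.9$. So some $g$ gives $\|R\|_\vee\leq Ck^{-1/8}\sqrt{\log k}$. This is at most $\zeta$ for large $k$.

\textit{Choice of $W$ and $W'$.} We use the classical matching argument for minimal nets. Let $\Omega$ be an $(\eta/2)$-net of $U(k)$ in operator norm with the fewest points. Then $\Omega g_\chi$ is also such a net. Any subset of $\Omega g_\chi$ has at least as many points of $\Omega$ within distance $\eta$, since otherwise replacing it by those points would give a smaller net. By Hall's theorem, there is a permutation $\pi_\chi$ of $\Omega$ with $\|\pi_\chi(x)-xg_\chi\|\leq\eta$ for all $x\in\Omega$.

Let $\K=\C^\Omega\otimes\C^n$. Define
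\[
A=\sum_{x\in\Omega}x\otimes\kb xx,\qquad B=\sum_{\chi,x}\kb\chi\chi\otimes\kb{\pi_\chi(x)}x,\qquad D_i=\sum_a\kb aa\otimes w_a,
\]
on $\H_1\otimes\C^\Omega$, $\H_2\otimes\C^\Omega$, and $\H_i\otimes\C^n$, respectively. All are biunitary. So are $W=AD_1$ and $W'=BD_2$, because their two factors use different parts of $\K$. By construction, $\|AB-BAR_0\|\leq\eta$. Put $D=\sum_{a,b}\kb{a,b}{a,b}\otimes w_{a+b}$. Then $D_1D_2=DJ$ and $D_2D_1=DJ'$. Also $D$ commutes with $R_0$, which preserves $a+b$. Hence $WW'=ABD_1D_2$ is within $\eta$ of
\[
BAR_0DJ=BADR_0J=BAD_2D_1R=W'WR.
\]
\end{proof}

\begin{lemma}\label{lem:base}
Let $l\geq5$ and $L=26(l+1)^2$. There are channels $\M,\M'$ from some $\C^D$ to some $\C^m$, and a projection $\Pi$ on $\C^m\otimes\C^m$, such that
\[
\M(\rho),\M'(\rho)\preceq\frac LmI\ \text{ for all states }\rho,\qquad\tr\Pi\leq\binom{2l}l^{-1},\qquad\Tr\big(\Pi(\M\otimes\M')(\Phi_D)\big)\geq1-\frac4l.
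\]
\end{lemma}
\begin{proof}
Put $j=l^3$, $\Lambda=3^j$, $p_0=16\Lambda^2$, and $\zeta=1/(8p_0\Lambda)$.

\textit{Step 1: Twisting $j$ spaces.} Go through the pairs $s<t$ in $\{1,\dots,j\}$ in some order. For each pair, Lemma~\ref{lem:twist} gives a dimension $k_{st}$ and a unitary $R_{st}$. Choose them so that $\|R_{st}\|_\vee$, multiplied by the product of $k_{s't'}^2$ over all earlier pairs, is at most $\zeta$.

Let $\H_s$ be the tensor product of one copy of $\C^{k_{st}}$ for each pair containing $s$ and of an idle factor. Choose the idle factors so that all $\H_s$ have the same dimension $k$, with $(1+k^{-1/2})^{2l}<1+1/l$. View $R_{st}$ as an operator on $\H_s\otimes\H_t$, and put $R_{ts}=R_{st}^\dag$. For a set $S$, write $\H_S=\bigotimes_{s\in S}\H_s$. For disjoint non-empty sets $Q,Q'$, let $R_{QQ'}=\prod_{s\in Q,t\in Q'}R_{st}$. Its factors act on distinct tensor factors. Across $\H_Q\otimes\H_{Q'}$,
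\begin{align}\label{eq:RQ}
\|R_{QQ'}\|_\vee\leq\zeta.
\end{align}
To see this, expand every factor except the one chosen last as a sum of $k_{st}^2$ tensor products of contractions, and absorb these into the test vectors. Each resulting term is $\Tr(R_{\rm last}(X\otimes Y))$ with $X,Y$ of trace norm at most one. It is thus at most $\|R_{\rm last}\|_\vee$ in modulus.

The spaces $\H_s$ are now fixed. Let $\eta>0$ be small. Below, $\approx$ and $o(1)$ denote norm errors that vanish as $\eta\to0$, uniformly over unit vectors in the spaces $\H_S$. Let $\K$ be the tensor product of the auxiliary spaces of all pairs. Let $W_s$ on $\H_s\otimes\K$ be the tensor product of the biunitaries that involve $s$. Then $W_s$ is biunitary. With $W_Q$ denoting the ordered product over $Q$, we have, pair by pair,
\begin{align}\label{eq:WQ}
W_QW_{Q'}\approx W_{Q'}W_QR_{QQ'}.
\end{align}

\textit{Step 2: Twisted free families.} Take the tensor product of $j$ full Fock spaces over $\C^{2k}$. On factor $s$, let $\ell_{s,b}$ and $\ell'_{s,b}$, for $b\leq k$, be the creation operators. They are isometries with mutually orthogonal ranges, and $G_{s,b}=\ell_{s,b}+\ell'^\dag_{s,b}$ is a free circular family. For $u\in\H_s$, define
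\[
X_s(u)=\sum_{a,b}u_a(W_s)_{ba}\otimes G_{s,b}=C_s(u)+A_s(u),
\]
where $C_s$ and $A_s$ are given by the same sum with $\ell_{s,b}$ and $\ell'^\dag_{s,b}$ in place of $G_{s,b}$. Products over distinct indices extend linearly to tensor products. We write $X_S,C_S,A_S$ for the products over $S$ in increasing order. Biunitarity gives
\begin{align}\label{eq:iso}
C_S(u)^\dag C_S(u')=\langle u|u'\rangle I,\qquad A_S(u')A_S(u)^\dag=\langle u|u'\rangle I.
\end{align}
Operators on different Fock factors commute. So~\eqref{eq:WQ} gives, for $s\neq t$ and any $P,P'\in\{X,C,A\}$,
\begin{align}\label{eq:exchange}
(P_sP'_t)(z)\approx(P'_tP_s)(R_{st}z),\qquad z\in\H_s\otimes\H_t.
\end{align}
Thus a product can be reordered by applying a unitary to its argument. This unitary does not depend on which of $X,C,A$ occupies each position.

We claim that, for distinct sets $Y,Y'$ of equal size and unit vectors $u,u'$,
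\begin{align}\label{eq:orth}
\|C_Y(u)^\dag C_{Y'}(u')\|\leq\zeta+o(1),\qquad\|A_Y(u)A_{Y'}(u')^\dag\|\leq\zeta+o(1).
\end{align}
First let $Y,Y'$ be disjoint. Write $C_Y(u)=\ell_YW_Y\ket u$, where $\ell_Y=\sum_b\bra b\otimes\prod_{s\in Y}\ell_{s,b_s}$ is an isometry. Commuting the operators that act on different factors, and then using~\eqref{eq:WQ}, we get
\[
C_Y(u)^\dag C_{Y'}(u')=\ell_{Y'}\bra uW_Y^\dag W_{Y'}\ket{u'}\ell_Y^\dag\approx\ell_{Y'}W_{Y'}\bra uR_{YY'}^\dag\ket{u'}W_Y^\dag\ell_Y^\dag.
\]
Here $\bra uR_{YY'}^\dag\ket{u'}$ maps $\H_Y$ to $\H_{Y'}$ and has norm at most $\zeta$ by~\eqref{eq:RQ}.

In general, move $Y\cap Y'$ to the left in both products. Expand the new arguments as $\sum_ie_i\otimes u_i$ and $\sum_ie_i\otimes u'_i$ in an orthonormal basis of $\H_{Y\cap Y'}$. By~\eqref{eq:iso}, the product is $\approx\sum_iC_{Y\setminus Y'}(u_i)^\dag C_{Y'\setminus Y}(u'_i)$. Since $\sum_i|u_i||u'_i|\leq1$, the first bound follows. For the second bound, $A_s(u)^\dag$ has the form of $C_s(\bar u)$ with $\overline W_s$ and $\ell'$ in place of $W_s$ and $\ell$. Taking adjoints of the entries in~\eqref{eq:WQ} gives the same relation for the $\overline W_s$, in reverse order and with $R$ complex conjugated. The same argument therefore applies.

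\textit{Step 3: A Haagerup inequality.} Let $\C^m=\bigoplus_{|S|=l}\H_S$, so that $m=\binom jlk^l$. For $z=(z_S)$, put $X(z)=\sum_SX_S(z_S)$. We show that, for small $\eta$,
\begin{align}\label{eq:haagerup}
\|X(z)\|\leq2(l+1)|z|.
\end{align}
As in~\cite{haagerup,bozejko}, we sort the terms by the number of creation operators. Let $|z|=1$. By~\eqref{eq:exchange},
\[
X(z)\approx\sum_{i=0}^lT_i,\qquad T_i=\sum_{Y,Z}(C_YA_Z)(U_{Y,Z}\,z_{Y\cup Z}).
\]
The second sum runs over the at most $\Lambda$ disjoint pairs with $|Y|=i$ and $|Z|=l-i$, and $U_{Y,Z}$ is the reordering unitary. For each pair, take a Schmidt decomposition $U_{Y,Z}z_{Y\cup Z}=\sum_p\xi_p\,u_p\otimes v_p$ with $\xi_1\geq\xi_2\geq\cdots$. By~\eqref{eq:iso}, the sum of $\xi_pC_Y(u_p)A_Z(v_p)$ over $p>p_0$ has norm at most $p_0^{-1/2}$. Over all pairs, these tails contribute at most $1/4$.

At most $p_0\Lambda$ triples $(Y,Z,p)$ remain. For such a triple, with $S=Y\cup Z$, we have $\xi_p=\langle\phi|z_S\rangle$ for the unit vector $\phi=U_{Y,Z}^\dag(u_p\otimes v_p)$. Fix $S$. The vectors $\phi$ with the same $Y$ are orthogonal. Those with different $Y$ have inner product at most $2\zeta$ in modulus. This follows from~\eqref{eq:iso},~\eqref{eq:orth}, and $C_S(\phi)\approx C_Y(u_p)C_Z(v_p)$. Their Gram matrix thus has norm at most $1+2\zeta p_0\Lambda=5/4$. Summing over $S$, the remaining triples satisfy $\sum\xi_p^2\leq5/4$.

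For each $Y$, choose an orthonormal basis of the span of all its remaining vectors $u_p$. Do the same for each $Z$ and the vectors $v_p$. Let $\mathbf C$ be the row of all $C_Y(e)$, and $\mathbf A$ the column of all $A_Z(e')$, over these basis vectors. Each has at most $p_0\Lambda$ entries. So~\eqref{eq:iso} and~\eqref{eq:orth} give $\|\mathbf C\|^2,\|\mathbf A\|^2\leq5/4$. The remaining part of $T_i$ equals $\mathbf C(\Xi\otimes I)\mathbf A$ for a scalar matrix $\Xi$ with $\|\Xi\|_2^2=\sum\xi_p^2$. Hence $\|T_i\|\leq(5/4)^{3/2}+1/4<2$, which proves~\eqref{eq:haagerup}.

\textit{Step 4: Passing to matrices.} We use the following theorem~\cite[Thm.~9.1]{ht}. For a polynomial with coefficients in a unital exact C$^*$-algebra, its norm at independent normalized GUE matrices converges almost surely to its norm at free semicircular elements. By taking real and imaginary parts, this also applies to Ginibre matrices and circular elements. The C$^*$-algebra of a circular family lies in the nuclear Cuntz--Toeplitz algebra, so it and its minimal tensor products are exact.

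We can therefore replace the families $(G_{s,b})_b$, one $s$ at a time, by large Ginibre matrices on separate tensor factors, preserving finitely many strict norm bounds. In Fock space, $\|G_{s,b}\|\leq2$, and both $\sum_bG_{s,b}^\dag G_{s,b}$ and $\sum_bG_{s,b}G_{s,b}^\dag$ have norm at most $(\sqrt k+1)^2$. Apply the replacement to these bounds and to~\eqref{eq:haagerup} on a $(1/2)$-net of the unit ball. With $\kappa=1+1/l$, we obtain matrices with $\|G_{s,b}\|\leq3$ and
\[
\|X(z)\|\leq5(l+1)|z|,\qquad\Big\|\sum_bG_{s,b}^\dag G_{s,b}\Big\|,\ \Big\|\sum_bG_{s,b}G_{s,b}^\dag\Big\|\leq k\kappa^{1/l}.
\]
By the law of large numbers, we can also arrange that $\tr\sum_bG_{s,b}^\dag G_{s,b}\geq k(1-\eta)$. Now $X(z)$ acts on a finite-dimensional space $\C^D$. Relation~\eqref{eq:exchange} for $X$ still holds, with an error bound independent of $D$. Biunitarity gives $\sum_aX_s(e_a)^\dag X_s(e_a)=\sum_bG_{s,b}^\dag G_{s,b}$, which commutes with $X_t$ for $t\neq s$. The same holds with the adjoints on the right. Writing $X_a=X(e_a)$ for the standard basis of $\C^m$, we get
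\[
\sum_aX_a^\dag X_a\preceq\kappa mI,\qquad\sum_aX_aX_a^\dag\preceq\kappa mI.
\]

\textit{Step 5: The channels.} The map $V=(\kappa m)^{-1/2}\sum_a\ket a\otimes X_a$ is a contraction. Define
\[
\M(\rho)=\Tr_{\C^D}(V\rho V^\dag)+\Tr\big((I-V^\dag V)\rho\big)\frac Im.
\]
Define $\M'$ in the same way from the transposes $X_a^\top$. For a unit vector $z$, $m\bra z\M(\rho)\ket z\leq\|X(\bar z)\|^2+1\leq L$, and likewise for $\M'$. The state $(\M\otimes\M')(\Phi_D)$ dominates the marginal on $\C^m\otimes\C^m$ of
\[
\Psi=\frac1{\kappa m}\sum_{a,b}\ket{a,b}\otimes(X_aX_b\otimes I)\ket{\Phi_D}.
\]
Let $P$ project onto the sum of the spaces $\H_S\otimes\H_{S'}$ with $S\cap S'=\emptyset$. Two random $l$-subsets meet with probability at most $l^2/j=1/l$. Therefore
\[
|P\Psi|^2=\frac1{(\kappa m)^2}\sum_{S\cap S'=\emptyset}\ \prod_{s\in S\cup S'}\tr\sum_bG_{s,b}^\dag G_{s,b}\geq\frac{(1-1/l)(1-\eta)^{2l}}{\kappa^2}\geq1-\frac3l-o(1).
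\]
By~\eqref{eq:exchange}, each $X_aX_b$ occurring in $P\Psi$ is within $o(1)$ of the span of $\{X_T(z):|T|=2l\}$. This span has dimension at most $\binom j{2l}k^{2l}\leq m^2/\binom{2l}l$. So $P\Psi$ is within $o(1)$ of a vector $\Psi'=P\Psi'$ whose Schmidt rank is at most this number. Let $\Pi\preceq P$ project onto the support of the marginal of $\Psi'$. Then $|\Pi\Psi|\geq|P\Psi|-o(1)$. Choosing $\eta$ small enough before Step~4 completes the proof.
\end{proof}

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:link}:}
Take $\M,\M',\Pi$ from Lemma~\ref{lem:base}, with $l$ large. Append a maximally mixed $m$-dimensional system to each output and extend $\Pi$ by the identity. The conclusions of that lemma then hold with output dimension $M=m^2$. Let $U_{u,i}$, for $0\leq u\leq K$ and $1\leq i\leq n$, be independent Haar unitaries on $\C^M$. Set
\[
\N_0(\rho)=\frac1n\sum_iU_{0,i}\M'(\rho)U_{0,i}^\dag,\qquad\N_u(\rho)=\frac1n\sum_iU_{u,i}\M(\rho)U_{u,i}^\dag\quad(u\geq1).
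\]

Apply Lemma~\ref{lem:haar} to $\bra{v'}\big(\frac1n\sum_iU_{u,i}(Y\otimes I)U_{u,i}^\dag-\tr(Y)I\big)\ket v$, where $Y$ ranges over Hermitian contractions on $\C^m$ and $v,v'$ over the unit ball. The Lipschitz constant is at most $2/\sqrt n$ and $\nu=5M$. For large $l$, all $K+1$ channels are therefore $(CL/\sqrt n)$-flat with probability at least $3/4$. Choose $n=\lceil(CL/\beta)^2\rceil$.

For $x=(u,i,i')$ with $u\geq1$, let $\omega_x$ and $\Pi_x$ be the conjugates of $(\M\otimes\M')(\Phi_D)$ and $\Pi$ by $U_{u,i}\otimes U_{0,i'}$. Then $(\N_u\otimes\N_0)(\Phi_D)$ is the average of $\omega_x$ over $i$ and $i'$. It thus suffices to identify a uniformly random $x$. If $x\neq y$, one of the two unitaries in $\omega_x$ does not occur in $\Pi_y$. Averaging over that unitary turns $\omega_x$ into a product of $I/M$ and a marginal, which is at most $LI/M^2$. Hence $\mathbb E\Tr(\omega_x\Pi_y)\leq L/\binom{2l}l$.

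By the Hayashi--Nagaoka inequality~\cite{hn}, the square-root measurement built from the $\Pi_y$ errs on $\omega_x$ with probability at most $2\Tr(\omega_x\Pi_x^\perp)+4\sum_{y\neq x}\Tr(\omega_x\Pi_y)$. Its expected average error is therefore at most
\[
\frac8l+4Kn^2L\binom{2l}l^{-1}.
\]
Since $L$ and $n$ grow polynomially in $l$, this is at most $\delta/2$ for large $l$. By Markov's inequality, the average error is at most $\delta$ with probability at least $1/2$. Some choice of the unitaries therefore gives both the flatness and the error bound.\hfill$\square$

\end{document}
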